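\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\CMA}{\textsf{CMA}}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\Cost}{\textsf{Cost}}

\title{Competitive Bounds for the Maximum Age-of-Information\\
by Counting Stale Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the scheduling of updates to $N$ mobile users, all
initially of age one, whose movements and channel states are chosen by
an adversary. The scheduler does not see the current channel states,
and at every slot it pays the largest Age-of-Information among the
users. Bhattacharjee and Sinha proved that a distributed greedy policy
is $2N$-competitive, and that every online policy has competitive ratio
$\Omega(N/\ln N)$. We give short, self-contained proofs of both bounds.
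They start from the same observation: the cost of a policy is the
number of time intervals in which it leaves some user unserved. The
upper bound follows by labeling the endpoints of these intervals. The
lower bound follows by comparing two waiting times, and takes the
explicit form $N/H_N$, where $H_N$ is the $N$th harmonic number.
\end{abstract}

\section{Introduction}
The \emph{Age-of-Information} (AoI) of a user is the time since its
last update. A network that wants all of its users to be well informed
must keep the largest of these ages small, even when it has no reliable
model of the channels or of the users' movements. How close can an
online scheduler come to one that knows the future? For schedulers that
cannot see the current channel states, Bhattacharjee and Sinha
\cite{BS} showed that serving the oldest user in each cell achieves the
best competitive ratio up to a factor of $O(\ln N)$. The purpose of
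this note is to give a simpler proof of their result.

The adversarial model is due to Banerjee, Bhattacharjee and Sinha
\cite{BBS}, who treated the average age of static users. Earlier,
Srivastava, Sinha and Jagannathan \cite{SSJ} had found the optimal
maximum age for stochastic channels by solving an average-cost Bellman
equation. The lower bound of \cite{BS} depends on that theorem. Later,
Mandal, Bhattacharjee and Sinha \cite{MBS} analyzed the average age of
two or three users when the current channel states are known. Like
\cite{BS}, they cut time at the deliveries to the oldest user and
compare quadratic sums by the AM--GM inequality. The mobile model is
also studied in \cite{SB}. We could not consult that paper's text, so
the comparison below is with \cite{BS}.

\medskip\noindent\textbf{Contributions:}
We prove the upper bound $2N$ for any number of cells and arbitrary
mobility (Theorem~\ref{upper}). We prove the lower bound $N/H_N$, where
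$H_N=\sum_{j=1}^N 1/j$, for every $N$ and for randomized as well as
deterministic policies (Theorem~\ref{lower}). Table~\ref{summary}
compares the arguments. The first proof is a direct count, with no
partition of time into phases and no quadratic estimates. The second
needs only the mean of a geometric random variable. It uses neither a
maximal inequality nor the theorem of \cite{SSJ}.

\begin{table*}[t]
\centering\small
\caption{The two bounds on the competitive ratio and what their proofs
use}\label{summary}
\smallskip
\begin{tabular}{lp{6.6cm}p{5.6cm}}
\toprule
 & \textbf{Bhattacharjee and Sinha \cite{BS}} & \textbf{This note}\\
\midrule
Achievability &
$2N$: super-intervals, a pigeonhole bound on the age, quadratic cost
estimates for both policies, AM--GM &
$2N$: the slots of a stale interval have distinct labels\\
\midrule
Converse &
$\Omega(N/\ln N)$: a moment generating function, a maximal inequality
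with a tuned parameter, the optimality theorem of \cite{SSJ} &
$N/H_N$: two waiting times, with means $N^2$ and $NH_N$\\
\bottomrule
\end{tabular}
\end{table*}

Two ideas are taken from \cite{BBS,BS}: that no policy can serve the
oldest user while the greedy policy is failing to, and the random input
used for the converse. Averaging over that input is the easy direction
of Yao's principle \cite{Yao}. Counting the deliveries in a window
appears in \cite[Proposition~2]{SSJ}, where it bounds the greedy
policy's age from above. The coupon collector's mean \cite{Feller} is
classical, and charging a pair to its heavier member is a standard
device in graph counting.

\section{System Model}
We use the model of \cite{BS}. There are $N$ users and $M$ disjoint
cells, each with one Base Station (BS). An input $\sigma$ specifies,
for every slot $t=1,\dots,T$, the cell of each user and whether its
channel is \textsf{Good} or \textsf{Bad}. These choices are
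unrestricted. In each slot, every BS may send a fresh packet to one
user in its cell. That user is \emph{served} if its channel is
\textsf{Good}. An online policy may use the current locations, the
entire past and its own random coins, but not the present or future
channel states.

\medskip\noindent\textbf{Cost Metric:}
The age of user $i$ at slot $t$ is $h_i(t)=t-\tau_i(t)$, where
$\tau_i(t)$ is the last slot before $t$ in which $i$ was served, or $0$
if there is none. Thus all ages start at one, as in the analysis of
\cite{BS}. A policy pays
\[
C(t)=\max_i h_i(t),\qquad \Cost(T)=\sum_{t=1}^T C(t).
\]
For integers $1\le s\le t\le T$, call the interval $[s,t]$
\emph{stale} if some user is served in none of the slots
$s,\dots,t-1$. In particular, $[t,t]$ is stale. The condition says
exactly that $t-s<C(t)$. Since $C(t)\le t$,
\begin{equation}\label{count}
C(t)=\#\{\text{stale intervals ending at } t\}.
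\end{equation}

\noindent\textbf{Performance Index:}
Let $\OPT$ be a cheapest schedule for $\sigma$, chosen with knowledge
of all of $\sigma$. The competitive ratio of an online policy
$\mathcal A$ is
\[
\eta^{\mathcal A}=\sup_{\sigma}
\frac{\Cost^{\mathcal A}(T)}{\Cost^{\OPT}(T)},
\]
where $\sigma$ ranges over inputs of every finite length $T$. If
$\mathcal A$ is randomized, the numerator is averaged over its coins.

\section{Achievability}
Under the \textsf{Cellular Max-Age} policy (\CMA) of \cite{BS}, every
BS transmits to the oldest user in its cell. Here and below, ties in
age are resolved by one fixed ordering of the users.

\begin{theorem}\label{upper}
For all $N$ and $M$, $\eta^{\CMA}\le 2N$.
\end{theorem}

\noindent\textsc{Proof:}
Fix an input, and let ``stale'' refer to \CMA. Give slot $t$ the label
$(u_t,a_t)$, where $u_t$ is the oldest of all users at $t$ under \CMA,
and $a_t$ is the age of that user at $t$ under \OPT. Thus
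$1\le a_t\le C^{\OPT}(t)$.

\emph{The slots of a stale interval have distinct labels.} Indeed, let
$s<t$ be two such slots with $u_s=u_t=u$. Some user is unserved by
\CMA{} in slots $s,\dots,t-1$, and hence so is $u$, the oldest at $t$.
Nobody overtakes an unserved user, so $u$, the oldest at $s$, was the
oldest in all these slots. Therefore \CMA{} transmitted to $u$ in each
of them, wherever $u$ was, and the channel was always \textsf{Bad}.
Then \OPT{} could not serve $u$ either, and $a_t=a_s+(t-s)\ne a_s$.

Now charge each stale interval to the endpoint with the larger value
of $a$, choosing either one in a tie. The stale intervals that begin
at a slot $x$ all lie inside the longest of them, so their other
endpoints have distinct labels. For those charged to $x$, these labels
belong to $\{1,\dots,N\}\times\{1,\dots,a_x\}$. Hence at most $Na_x$ of
them are charged to $x$. The same argument applies to the stale
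intervals that end at $x$. By \eqref{count}, the cost of \CMA{} is the
total number of stale intervals, so
\[
\Cost^{\CMA}(T)\le\sum_{x=1}^T 2Na_x\le 2N\,\Cost^{\OPT}(T).
\quad\blacksquare
\]

\section{Converse}
\begin{theorem}\label{lower}
For every $N$, every deterministic or randomized online policy
$\mathcal A$ satisfies
\[
\eta^{\mathcal A}\ge\frac{N}{H_N}\ge\frac{N}{1+\ln N},
\]
even if all users stay in one cell.
\end{theorem}

\noindent\textsc{Proof:}
Keep all users in one cell. In each slot, independently, make the
channel of one uniformly random user \textsf{Good} and all the others
\textsf{Bad}. By \eqref{count}, every policy satisfies
\begin{equation}\label{mean}
\mathbb E\,C(t)=\sum_{k=0}^{t-1}
\mathbb P\big([t-k,t]\text{ is stale}\big).
\end{equation}

\noindent\textbf{The cost of \OPT:}
Let $X$ be the number of independent uniform draws needed to see all
$N$ users. When $j$ users are missing, the wait for a new one is
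geometric with mean $N/j$, so $\mathbb EX=NH_N$. We may take \OPT{} to
serve the \textsf{Good} user in every slot, since this makes every
possible delivery. Then $[t-k,t]$ is stale exactly when the $k$ draws
in slots $t-k,\dots,t-1$ miss a user. By \eqref{mean},
\begin{equation}\label{offline}
\mathbb E\,C^{\OPT}(t)=\sum_{k=0}^{t-1}\mathbb P(X>k)\le NH_N.
\end{equation}

\noindent\textbf{The cost of an online policy:}
Call a slot a \emph{hit} if the user chosen by $\mathcal A$ (user $1$,
if $\mathcal A$ idles) has the \textsf{Good} channel. Given the past
and the coins of $\mathcal A$, a hit has probability $1/N$. The slots
are therefore independent trials with this success probability. Let
$Y$ be the number of such trials needed for $N$ hits, so that
$\mathbb EY=N^2$. Serving everybody takes at least $N$ hits. Hence
$[t-k,t]$ is stale whenever slots $t-k,\dots,t-1$ contain fewer than
$N$ hits. By \eqref{mean},
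\begin{equation}\label{online}
\mathbb E\,C^{\mathcal A}(t)\ge\sum_{k=0}^{t-1}\mathbb P(Y>k)
\xrightarrow[t\to\infty]{}N^2.
\end{equation}

Finally, average the inequality
$\Cost^{\mathcal A}(T)\le\eta^{\mathcal A}\,\Cost^{\OPT}(T)$ over the
random input, divide by $T$, and let $T\to\infty$. By \eqref{offline}
and \eqref{online}, this gives $N^2\le\eta^{\mathcal A}NH_N$.
\hfill$\blacksquare$

\begin{thebibliography}{9}\small
\bibitem{BS}
R.~Bhattacharjee and A.~Sinha.
Competitive algorithms for minimizing the maximum age-of-information.
\emph{SIGMETRICS Perform. Eval. Rev.}, 48(2):6--8, 2020.
arXiv:2005.05873.

\bibitem{BBS}
S.~Banerjee, R.~Bhattacharjee, and A.~Sinha.
Fundamental limits of age-of-information in stationary and
non-stationary environments.
In \emph{Proc. IEEE ISIT}, pages 1741--1746, 2020. arXiv:2001.05471.

\bibitem{SSJ}
A.~Srivastava, A.~Sinha, and K.~Jagannathan.
On minimizing the maximum age-of-information for wireless erasure
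channels. arXiv:1904.00647, 2019.

\bibitem{MBS}
A.~Mandal, R.~Bhattacharjee, and A.~Sinha.
Optimizing age-of-information in adversarial environments with channel
state information. arXiv:2109.12353, 2021.

\bibitem{SB}
A.~Sinha and R.~Bhattacharjee.
Optimizing the age-of-information for mobile users in adversarial and
stochastic environments. arXiv:2011.05563, 2020.

\bibitem{Yao}
A.~C.-C. Yao.
Probabilistic computations: Toward a unified measure of complexity.
In \emph{Proc. 18th IEEE FOCS}, pages 222--227, 1977.

\bibitem{Feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications},
volume~I. Wiley, third edition, 1968.
\end{thebibliography}

\end{document}
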